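\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Backstepping Kernels for Coupled Reaction-Advection-Diffusion Systems as Convolutions of Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vazquez and Krstic proposed a backstepping controller for coupled reaction-advection-diffusion systems with spatially-varying coefficients, distinct diffusivities and Dirichlet actuation of every state. We give a short, self-contained proof that their kernel equations are solvable. The kernel is a convolution of waves of the plant with waves of the target system, and its only remaining boundary condition is a Volterra equation in one variable. An eigenvalue argument then gives $H^1$ stability with any prescribed rate, provided that the advection matrix of the target is lower triangular. This proves the original stability theorem for plants with lower triangular advection. For all other plants it gives the same conclusion, once the advection terms above the diagonal are deleted from the target. A counterexample shows that without a change of this kind the original theorem is false.
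\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n}~\cite{VK}, Vazquez and Krstic applied backstepping to $n$ coupled reaction-advection-diffusion equations with spatially-varying coefficients and distinct diffusivities, extending the constant-coefficient design of~\cite{BPO}. The hard step is to solve the kernel equations. These are $n^2$ coupled wave equations on a triangle, with different boundary conditions for the entries above, on and below the diagonal of the kernel matrix. We know of two treatments. In~\cite{VK} the equations are rewritten as $2n^2$ first-order equations, and existence is referred to a theorem of~\cite{HVDK}. That theorem concerns kernels whose rows are uncoupled, which is the case here when the advection matrix is diagonal. Deutscher and Kerschbaum~\cite{DK} solve the second-order equations directly by successive approximations, in coordinates that depend on the entry. They allow more general boundary conditions and integral terms, but assume diagonal advection. Both treatments need artificial boundary conditions and a separate analysis of each type of entry.

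In this paper we avoid solving a boundary value problem on the triangle. The kernel PDE equates the target operator $B$, acting in $x$, with the adjoint plant operator $A^*$, acting in $\xi$. If $v_{tt}=Bv$ and $z_{tt}=A^*z$, then the convolution of $v(x,\cdot)$ with $z(\xi,\cdot)^T$ solves this PDE, because $\partial_t^2$ can be moved from one factor to the other. One contraction argument on a half-plane supplies all the waves that we need. The conditions at $\xi=x$ then hold automatically, and the condition at $\xi=0$ is a one-dimensional Volterra equation. There are no artificial boundary data on the triangle and no corner compatibility conditions, and the singularities of the kernel can be read from a formula. Coupling between rows costs nothing. For stability, a scalar eigenvalue estimate replaces the Lyapunov analysis of~\cite{VK}.

One correction to~\cite{VK} is necessary. Its target system keeps the whole advection matrix of the plant, and we show that the resulting stability theorem is false in general. We therefore leave the off-diagonal advection of the target free. Existence of the kernel is proved for every choice, including that of~\cite{VK}. Stability is proved for every lower triangular choice, and such a choice is available for every plant.

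Several ingredients come from earlier work. The transformation, the control law and the triangular trace term in the target are those of~\cite{VK}, and the trace term goes back to~\cite{HDVK}. The use of a cascade structure to obtain stability follows~\cite{DK}. Progressing waves and their transport equations are classical~\cite[Ch.~VI]{CH}, as is contraction in an exponentially weighted norm. Waves with several velocities, and their relation to transformation operators, are studied in the boundary control method for inverse problems~\cite{BI,BBI}. The idea of first finding some kernel, and then correcting its boundary values by a convolution, is used by Malamud for first-order systems~\cite{Mal} (see also~\cite[Sec.~2.2]{LM}). For backstepping in general we refer to the survey~\cite{survey}.

The paper is organized in five further sections. Section~\ref{sec-plant} states the problem and the results. Section~\ref{sec-design} proves closed-loop stability, and Section~\ref{sec-kernels} constructs the kernel. Section~\ref{sec-example} gives the counterexample, on which the other proofs do not depend. Section~\ref{sec-concl} has some closing remarks.

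\section{The coupled system and the main results}\label{sec-plant}
The plant is
\begin{equation}\label{plant}
u_t=Au:=\partial_x(\Sigma(x)u_x)+\Phi(x)u_x+\Lambda(x)u,\qquad u(0,t)=0,\quad u(1,t)=U(t),
\end{equation}
where $x\in[0,1]$, $u,U\in\mathbb R^n$, $\Sigma=\operatorname{diag}(\epsilon_1,\dots,\epsilon_n)$ and $\Phi=(\phi_{ij})$. Throughout we assume
\begin{equation}\label{hyp}
\Sigma\in C^2,\qquad \Phi\in C^1,\qquad \Lambda\in C^0,\qquad \epsilon_1(x)>\dots>\epsilon_n(x)>0,
\end{equation}
which is less smoothness than is required in~\cite{VK}. The design parameters are a constant matrix $C=\operatorname{diag}(c_1,\dots,c_n)$, a number $\alpha_1>0$, and a target advection matrix $\Psi(x)$ such that
\begin{equation}\label{hypPsi}
\Psi\in C^1,\qquad \Psi_{ii}=\phi_{ii}\quad(i=1,\dots,n).
\end{equation}

The kernel equations are posed on $\mathcal T=\{0\le\xi\le x\le1\}$. They read
\begin{align}
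\partial_x(\Sigma(x)K_x)+\Psi(x)K_x-CK-\partial_\xi(K_\xi\Sigma(\xi))+\partial_\xi(K\Phi(\xi))-K\Lambda(\xi)&=0,\label{K1}\\
\Psi K-K\Phi+\Lambda+C+K_\xi\Sigma+\Sigma K_x+\tfrac{d}{dx}\big(\Sigma(x)K(x,x)\big)&=0\quad\text{at }\xi=x,\label{K2}\\
\Sigma K-K\Sigma+\Phi-\Psi&=0\quad\text{at }\xi=x,\label{K3}\\
K_{ij}(x,0)&=0\quad\text{for }i\le j.\label{K4}
\end{align}
For $\Psi=\Phi$ these are the equations of~\cite{VK}.\footnote{All references to statements and equations of~\cite{VK} are to the arXiv version. The term $K\Phi'$ has opposite signs in its equations (12) and (31). We use (31), which is the one derived there.}

We call $K$ \emph{piecewise $C^r$} if it is the sum of a function in $C^r(\mathcal T)$ and finitely many terms $k(x,\xi)\mathbf 1_{\{\xi<\gamma(x)\}}$, where $k\in C^r(\mathcal T)$, $\gamma$ is Lipschitz, and $\gamma(x)<x$ for $0<x<1$. A \emph{solution} of the kernel equations is a piecewise $C^1$ matrix that satisfies (\ref{K1}) in the sense of distributions, and (\ref{K2})--(\ref{K4}) for $0<x<1$, boundary values being limits from the interior. A solution of a parabolic problem is a function in $C([0,\infty);H^1)\cap C^1((0,\infty);L^2)$ with values in $H^2$ for $t>0$. Norms are the usual ones, and $M$ is a constant that may change from line to line.

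\begin{thm}\label{th-main}
Assume (\ref{hyp}) and (\ref{hypPsi}), and let $K$ be any solution of (\ref{K1})--(\ref{K4}). For every initial condition $u_0\in H^1$ with $u_0(0)=0$, the system (\ref{plant}) with the control law
\begin{equation}\label{control}
U(t)=\int_0^1K(1,\xi)u(\xi,t)\,d\xi+b(t),\qquad
b(t)=\Big(u_0(1)-\int_0^1K(1,\xi)u_0(\xi)\,d\xi\Big)\mathrm e^{-\alpha_1t},
\end{equation}
has a unique solution. Suppose also that $\Psi$ is lower triangular and that $c_i\ge c^*+\delta$ for all $i$, where $\delta>0$ and
\[
c^*=1+\max_{i,x}\frac{\phi_{ii}(x)^2}{4\epsilon_i(x)}.
\]
Then, with $C_1$ independent of $u_0$ and $t$,
\begin{equation}\label{decay}
\|u(\cdot,t)\|_{H^1}\le C_1\mathrm e^{-\min\{\alpha_1,\delta\}t}\|u_0\|_{H^1}.
\end{equation}
\end{thm}

The second result provides the kernel. It involves the travel times
\[
\theta_i(x)=\int_0^x\epsilon_i(y)^{-1/2}dy,\qquad\text{which satisfy }\theta_1(x)<\dots<\theta_n(x)\text{ for }x>0.
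\]

\begin{thm}\label{th-kernels}
Assume (\ref{hyp}) and (\ref{hypPsi}). Then (\ref{K1})--(\ref{K4}) have a solution that is $C^1$ away from the curves $\theta_j(\xi)=\theta_i(x)$, $i<j$. It is continuous if $\Psi(0)=\Phi(0)$, and it is piecewise $C^2$ if all coefficients have one more continuous derivative. For any solution, the transformation
\begin{equation}\label{T}
(Tf)(x)=f(x)-\int_0^xK(x,\xi)f(\xi)\,d\xi
\end{equation}
is bounded and boundedly invertible on $L^2$ and on $H^1$.
\end{thm}

With $\Psi=\Phi$, these theorems contain Theorem~2 of~\cite{VK} and the well-posedness part of its Theorem~1, for arbitrary $\Phi$. They also contain the stability part whenever $\Phi$ is lower triangular. Indeed, the norms in~\cite{VK} are the squares of ours, and the square of (\ref{decay}) has exponent $\min\{2\alpha_1,2\delta\}$, which is at least the exponent $\min\{\alpha_1,2\delta\}$ stated there. The condition $u_0(0)=0$ is implicit in~\cite{VK}, since without it no solution stays bounded in $H^1$ as $t\to0$.

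For any other plant we obtain the same stability conclusion by taking for $\Psi$ the lower triangular part of $\Phi$, or just its diagonal. The choice $\Psi=\Phi$ cannot be kept in general, however the kernel is selected.

\begin{prop}\label{prop-example}
Let $n=2$ and $\Sigma=\operatorname{diag}(4,1)$. There is a smooth $\Phi$ with the following property. For every $R>0$ there are $c_1,c_2>R$ and a smooth $\Lambda$ such that, for every solution $K$ of (\ref{K1})--(\ref{K4}) with $\Psi=\Phi$, the closed loop (\ref{plant}), (\ref{control}) has a nonzero equilibrium.
\end{prop}

\section{Stability of the closed loop (proof of Theorem~\ref{th-main})}\label{sec-design}

\subsection{The transformation and the target system}
Let $K$ be piecewise $C^1$. Since $K$ is bounded, the Neumann series inverts the Volterra operator $T$ on $L^2$ and on $C^0$. By Leibniz's rule, $I-T$ is bounded from $C^0$ to $H^1$. Hence $T$ and $T^{-1}=I+(I-T)T^{-1}$ are bounded on $H^1$. This is the last assertion of Theorem~\ref{th-kernels}.

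Define
\[
Bf=(\Sigma f')'+\Psi f'-Cf,\qquad G(x)=-K(x,0)\Sigma(0),\qquad B_Gf=Bf-Gf'(0).
\]
Condition (\ref{K4}) says that $G$ is strictly lower triangular. The target system is
\begin{equation}\label{target}
w_t=B_Gw,\qquad w(0,t)=0,\qquad w(1,t)=b(t).
\end{equation}

\subsection{The kernel equations as an operator identity}
\begin{lem}\label{lem-equiv}
A piecewise $C^1$ kernel satisfies (\ref{K1})--(\ref{K3}) if and only if, as distributions on $(0,1)$,
\begin{equation}\label{inter}
BTf=TAf\qquad\text{for all }f\in C_c^\infty(0,1).
\end{equation}
\end{lem}
\begin{proof}
Pair $TAf-BTf$ with $y\in C_c^\infty(0,1)$. If $y$ is supported to the right of $f$, the result is the left side of (\ref{K1}) tested against $y(x)f(\xi)^T$. Such products determine a distribution in the interior of $\mathcal T$, so (\ref{inter}) implies (\ref{K1}).

Now assume (\ref{K1}), take arbitrary $y$ and $f$, and integrate by parts over $\mathcal T$. The interior terms cancel and only the side $\xi=x$ contributes. Its contribution involves only $K$ and its first derivatives, which are continuous there. We obtain
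\[
TAf-BTf=E_0f+E_1f',
\]
where $E_0$ and $E_1$ are the left sides of (\ref{K2}) and (\ref{K3}). This vanishes for all $f$ exactly when $E_0=E_1=0$.
\end{proof}

\begin{lem}\label{lem-domain}
If a piecewise $C^1$ kernel satisfies (\ref{inter}), then $T$ is a bijection of $\mathcal D=\{f\in H^2:f(0)=0\}$, and $B_GT=TA$ on $\mathcal D$.
\end{lem}
\begin{proof}
By density, and because $(Tf)(x)$ depends only on $f|_{[0,x]}$, identity (\ref{inter}) holds for all $f\in H^2$ that vanish near $0$. Given $f\in\mathcal D$, apply it to $f_\eta(\xi)=\chi(\xi/\eta)f(\xi)$, where $\chi$ is smooth, zero near $0$, and equal to $1$ on $[1,\infty)$. The function $A(f_\eta-f)$ is supported in $[0,\eta]$. It is bounded in $L^1$ because $f(\xi)=O(\xi)$, and its integral tends to $\Sigma(0)f'(0)$ as $\eta\to0$. Since $f_\eta\to f$ in $L^2$, the limit in distributions is
\[
BTf=TAf+Gf'(0).
\]
The right side is in $L^2$ and $Tf\in H^1$, so $Tf\in H^2$. Since $Tf-f=O(x^2)$, we have $Tf\in\mathcal D$ and $(Tf)'(0)=f'(0)$. Thus $B_GTf=TAf$.

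Given $g\in\mathcal D$, let $f\in\mathcal D$ solve the ordinary differential equation $Af=T^{-1}B_Gg$ with $f'(0)=g'(0)$. Then $B(Tf-g)=0$ with zero Cauchy data at $x=0$, so $Tf=g$.
\end{proof}

\subsection{Stability of the target system}
We use the following textbook facts on analytic semigroups~\cite[Secs.~1.3, 1.4, 3.2]{Henry}. Let $A_0$ be a positive self-adjoint operator with compact inverse on a Hilbert space $X$, and put $V=D(A_0^{1/2})$. Let $A_1A_0^{-\beta}$ be bounded for some $\beta<1$. Then $A_1-A_0$ generates an analytic semigroup $S(t)$, which is also strongly continuous on $V$. The Cauchy problem with a source that is smooth in time has a unique solution, given by Duhamel's formula. If all eigenvalues $s$ of $A_1-A_0$ satisfy $\operatorname{Re}s<-d$, then
\begin{equation}\label{semigroup}
\|S(t)\|_{V\to V}\le M\mathrm e^{-dt},\qquad \|S(t)\|_{X\to V}\le Mt^{-1/2}\mathrm e^{-dt}.
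\end{equation}
This applies to $B_G$ with Dirichlet conditions. We take $X=L^2$, $A_0=-\partial_x\Sigma\partial_x$, $V=H^1_0$ and $\beta=7/8$, since the other terms of $B_G$ are bounded from $H^{7/4}$ to $L^2$.

\begin{prop}\label{prop-target}
Let $G$ be bounded and strictly lower triangular. Let $w_0\in H^1$, $w_0(0)=0$ and $b(t)=w_0(1)\mathrm e^{-\alpha_1t}$. Then (\ref{target}) has a unique solution with initial value $w_0$. If $\Psi$ is lower triangular and all $c_i\ge c^*+\delta$, then $\|w(\cdot,t)\|_{H^1}\le M\mathrm e^{-\min\{\alpha_1,\delta\}t}\|w_0\|_{H^1}$.
\end{prop}
\begin{proof}
In terms of $y=w-xb(t)$, the system is $y_t=B_Gy+\mathrm e^{-\alpha_1t}F$ with Dirichlet conditions, where $F=(B_G+\alpha_1)(xb(0))$. Its unique solution is
\begin{equation}\label{duhamel}
y(t)=S(t)y(0)+\int_0^t\mathrm e^{-\alpha_1t'}S(t-t')F\,dt',\qquad\text{with }\|y(0)\|_{H^1}+\|F\|_{L^2}\le M\|w_0\|_{H^1}.
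\end{equation}
Let $f$ be an eigenfunction of $B_G$ with eigenvalue $s$. Let $f_i$ be its first nonzero component, normalized in $L^2$. Since $\Psi$ is lower triangular and $G$ is strictly so, row $i$ reads $(\epsilon_if_i')'+\phi_{ii}f_i'-c_if_i=sf_i$. Therefore
\[
\operatorname{Re}s\le\int_0^1\big(-\epsilon_i|f_i'|^2+|\phi_{ii}|\,|f_i'|\,|f_i|\big)dx-c_i\le c^*-1-c_i\le-\delta-1.
\]
So (\ref{semigroup}) holds with $d=\delta+\frac12$, and the estimate follows from (\ref{duhamel}).
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}
Put $w=Tu$ and $w_0=Tu_0$. The control law (\ref{control}) says precisely that $w(1,t)=w_0(1)\mathrm e^{-\alpha_1t}$. The map $T$ is an isomorphism of $L^2$ and of $H^1$, so by Lemmas~\ref{lem-equiv} and~\ref{lem-domain}, $u$ solves the closed loop if and only if $w$ solves (\ref{target}). Both assertions now follow from Proposition~\ref{prop-target}.\qed

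\section{Solution of the kernel equations (proof of Theorem~\ref{th-kernels})}\label{sec-kernels}
In this section $t\in\mathbb R$ is an auxiliary variable, $\delta_0$ is the Dirac mass, and $e_1,\dots,e_n$ is the standard basis. Functions defined for $\tau\ge0$ are extended by zero to $\tau<0$.

\subsection{Progressing waves}
We need, for each of the $n$ speeds, a wave whose front travels at that speed and ahead of which all components vanish.

\begin{lem}\label{lem-wave}
Let $L=\partial_x\Sigma\partial_x+P\partial_x+Q$, with $\Sigma$ as in (\ref{hyp}), $P\in C^1$ and $Q\in C^0$. Fix $i$ and $\sigma=\pm1$, and put
\[
\tau=t-\sigma\theta_i(x),\qquad a(x)=\epsilon_i(x)^{-1/4}\exp\Big(-\int_0^x\frac{P_{ii}}{2\epsilon_i}\Big).
\]
There is $m\in C^1([0,1]\times[0,\infty);\mathbb R^n)$ such that $v=a(x)e_i\delta_0(\tau)+m(x,\tau)$ solves $v_{tt}=Lv$ in distributions on $(0,1)\times\mathbb R$. If the coefficients have one more continuous derivative, then $m\in C^2$.
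\end{lem}
\begin{proof}
Extend the coefficients to $x\in\mathbb R$, keeping their smoothness and the inequalities in (\ref{hyp}), so that $\Sigma'=P=Q=0$ for large $|x|$.

\emph{Data on the front.} In the variables $(x,\tau)$ the operator $\partial_t^2-L$ becomes $N\partial_\tau^2+D\partial_\tau-L$, where
\[
N=I-\Sigma/\epsilon_i,\qquad D=\sigma\big(2\theta_i'\Sigma\,\partial_x+(\theta_i'\Sigma)'+\theta_i'P\big).
\]
The matrix $N$ is diagonal, and $N_{jj}=0$ only for $j=i$. Hence $v$ produces no $\delta_0''$ term. The terms in $\delta_0'$ and $\delta_0$ vanish if
\begin{equation}\label{front}
Nm+D(ae_i)=0,\qquad Nm_\tau+Dm=L(ae_i)\qquad\text{at }\tau=0.
\end{equation}
Row $i$ of the first equation holds by the choice of $a$. Its other rows define $m_j(\cdot,0)\in C^1$ for $j\ne i$. Row $i$ of the second equation is a linear first-order ODE for $m_i(\cdot,0)\in C^1$, of which we take any solution. Its other rows define $\partial_\tau m_j(\cdot,0)\in C^0$ for $j\ne i$. All these data are constant near $x=\pm\infty$. It remains to solve $m_{tt}=Lm$ in $\tau>0$ with these data.

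\emph{Behind the front.} In the coordinates $\mu=t-\sigma\theta_j(x)$ and $\nu=t+\sigma\theta_j(x)$, row $j$ of this equation is
\[
\partial_\mu\partial_\nu m_j=F_j[m],\qquad F[m]=\tfrac14\big((P+\tfrac12\Sigma')m_x+Qm\big),
\]
where $m_x$ is taken at fixed $t$. Let $\ell>0$ be a lower bound for $\theta_i'+\theta_j'$ (all $j$) and for $|\theta_i'-\theta_j'|$ ($j\ne i$). For $j\ne i$ the front $\tau=0$ is a monotone graph $\nu=\nu_0(\mu)$, with inverse $\mu=\mu_0(\nu)$. For $j=i$ we put $\mu_0=0$, which is the front, and $\nu_0(\mu)=\mu$, which is the line $x=0$. By d'Alembert's formula it suffices to solve
\begin{equation}\label{fixed}
m=\bar m+\mathcal IF[m],\qquad (\mathcal IF)_j(\mu,\nu)=\int_{\mu_0(\nu)}^\mu\int_{\nu_0(\mu')}^\nu F_j(\mu',\nu')\,d\nu'd\mu'.
\end{equation}
Here $\bar m_j$ is a function of $\mu$ plus a function of $\nu$ (a function of $\nu$ alone if $j=i$), chosen to match the data. It is $C^1$ with bounded gradient.

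Put $\omega=|x|+2\tau/\ell$. For $\kappa\ge1$, let $\|F\|_r$ be the supremum over $\tau\ge0$ of $\mathrm e^{-\kappa\omega}\sum_{|\beta|\le r}|\partial^\beta F|$. The derivatives
\begin{equation}\label{lines}
\partial_\mu(\mathcal IF)_j=\int_{\nu_0(\mu)}^\nu F_j(\mu,\nu')\,d\nu',\qquad
\partial_\nu(\mathcal IF)_j=\int_{\mu_0(\nu)}^\mu F_j(\mu',\nu)\,d\mu'
\end{equation}
are integrals along characteristics, with element of integration $2\theta_j'|dx|$ up to sign. On each path $d\omega\ge|dx|$. Indeed, the first path for $j=i$ leaves $x=0$ at constant $\tau$, and every other path leaves the front with $d\tau\ge\ell|dx|$. Both integrals are therefore at most $M\kappa^{-1}\mathrm e^{\kappa\omega}\|F\|_0$ in absolute value. The same bound holds for $\mathcal IF$ itself, by integration in $\tau$ from the front, where it vanishes. Thus
\[
\|\mathcal IF[m]\|_1\le M\kappa^{-1}\|m\|_1,
\]
with $M$ independent of $\kappa$. For large $\kappa$ the contraction principle solves (\ref{fixed}) in $C^1$.

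With one more derivative, $\|\bar m\|_2$ is finite, and differentiating (\ref{lines}) gives $\|\mathcal IF[m]\|_2\le M\kappa^{-1}\|m\|_2+M\|m\|_1$. For large $\kappa$ the same map is then a contraction in the norm $\|\cdot\|_2+4M\|\cdot\|_1$.
\end{proof}

\subsection{Convolution of waves}
Apply Lemma~\ref{lem-wave} to $B$ with $\sigma=-1$, and to the formal adjoint $A^*=\partial_x\Sigma\partial_x-\Phi^T\partial_x+(\Lambda-\Phi')^T$ with $\sigma=1$. This gives
\begin{align*}
v^i(x,t)&=a_i(x)e_i\delta_0(t+\theta_i(x))+m^i(x,t+\theta_i(x)),& v^i_{tt}&=Bv^i,\\
z^j(\xi,t)&=\tilde a_j(\xi)e_j\delta_0(t-\theta_j(\xi))+\tilde m^j(\xi,t-\theta_j(\xi)),& z^j_{tt}&=A^*z^j.
\end{align*}
Since $\Psi_{ii}=\phi_{ii}$, the amplitudes satisfy $a_i\tilde a_i=\theta_i'$. For $h=\delta_0$ or $h\in C^1[0,\infty)$, define
\[
Z_{ij}[h](x,\xi)=\big(v^i(x,\cdot)*h*z^j(\xi,\cdot)^T\big)(0).
\]
This kernel vanishes where $\tau_{ij}:=\theta_i(x)-\theta_j(\xi)$ is negative. Where $\tau_{ij}\ge0$, the two cases that we need are
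\begin{align}
Z_{ii}[\delta_0]&=\delta_0(x-\xi)\,e_ie_i^T+r_{ii}(x,\xi,\tau_{ii}),\label{Zdelta}\\
Z_{ij}[h]&=a_i(x)\tilde a_j(\xi)h(\tau_{ij})\,e_ie_j^T+\int_0^{\tau_{ij}}r_{ij}(x,\xi,\tau_{ij}-s)h(s)\,ds\qquad(h\in C^1).\label{Zh}
\end{align}
In (\ref{Zdelta}) we used $a_i\tilde a_i=\theta_i'$. The function $r_{ij}$ is $C^1$ for $\tau\ge0$ and is given by
\[
r_{ij}(x,\xi,\tau)=a_i(x)e_i\tilde m^j(\xi,\tau)^T+\tilde a_j(\xi)m^i(x,\tau)e_j^T+\int_0^\tau m^i(x,\tau-s)\tilde m^j(\xi,s)^Tds.
\]

The operator $Z$ with kernel $Z_{ij}[h]$ satisfies $BZ=ZA$ on $C_c^\infty(0,1)$. To see this, write $\langle\cdot,\cdot\rangle$ for the pairing in the space variable. For $y,f\in C_c(0,1)$, the functions $\langle y,v^i\rangle$ and $\langle f,z^j\rangle$ are continuous in $t$ and vanish for large negative $t$. By Fubini's theorem, $\langle y,Zf\rangle=(\langle y,v^i\rangle*h*\langle f,z^j\rangle)(0)$. For smooth $y$ and $f$ the two wave equations now give
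\begin{equation}\label{key}
\langle B^*y,Zf\rangle=\big(\langle y,v^i\rangle''*h*\langle f,z^j\rangle\big)(0)
=\big(\langle y,v^i\rangle*h*\langle f,z^j\rangle''\big)(0)=\langle y,ZAf\rangle.
\end{equation}

Given any $C^1$ functions $h_{ij}$, $i\le j$, define $K$ by
\begin{equation}\label{formula}
\delta_0(x-\xi)I-K(x,\xi)=\sum_iZ_{ii}[\delta_0]+\sum_{i\le j}Z_{ij}[h_{ij}].
\end{equation}
For $i\le j$ we have $\theta_i\le\theta_j$, so $\tau_{ij}\ge0$ forces $\xi\le x$. Hence $K$ is supported in $\mathcal T$. By (\ref{Zdelta}) and (\ref{Zh}) it is piecewise $C^1$, with breaks only on the curves $\tau_{ij}=0$, $i<j$. The left side of (\ref{formula}) is the kernel of $T$, so (\ref{key}) gives (\ref{inter}). By Lemma~\ref{lem-equiv}, $K$ satisfies (\ref{K1})--(\ref{K3}) for every choice of the $h_{ij}$.

\subsection{The boundary condition at $\xi=0$}
Put $\eta_{ij}(x)=h_{ij}(\theta_i(x))$. Set $\xi=0$ in (\ref{formula}) and substitute $s=\theta_i(y)$ in (\ref{Zh}). Condition (\ref{K4}) becomes, for $k\le l$,
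\begin{equation}\label{volterra}
a_k(x)\tilde a_l(0)\eta_{kl}(x)+\sum_{i\le j}\int_0^x\big[r_{ij}\big(x,0,\theta_i(x)-\theta_i(y)\big)\big]_{kl}\,\theta_i'(y)\eta_{ij}(y)\,dy
=-\sum_i\big[r_{ii}(x,0,\theta_i(x))\big]_{kl}.
\end{equation}
Since $a_k\tilde a_l(0)>0$, this is a square linear Volterra system of the second kind on $[0,1]$. Its Neumann series gives a continuous solution, which is $C^1$ because the coefficients are. This determines $h_{ij}$ on $[0,\theta_i(1)]$, the only values that enter (\ref{formula}). Thus $K$ solves (\ref{K1})--(\ref{K4}).

If the coefficients have one more derivative, then the waves, the $r_{ij}$ and the $h_{ij}$ are $C^2$ for $\tau\ge0$, and $K$ is piecewise $C^2$. Finally, let $\Psi(0)=\Phi(0)$. The right side of (\ref{volterra}) is $K^0_{kl}(x,0)$, where $K^0$ is the kernel obtained with all $h_{ij}=0$. By (\ref{K3}), $K^0(0,0)$ is diagonal. Hence $h_{kl}(0)=0$ for $k<l$, and (\ref{Zh}) shows that $K$ is continuous.\qed

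\section{A target with full advection (proof of Proposition~\ref{prop-example})}\label{sec-example}
An entry of $\Psi$ above the diagonal closes a feedback loop with $G$. We tune this loop to create an equilibrium. Let $\phi$ be smooth, positive on $(0.4,0.45)$, negative on $(0.45,0.5)$, and zero elsewhere. With $\rho_1,\rho_2>0$ and $q\in C_c^\infty(0.8,1)$ to be chosen, take
\[
\Psi=\Phi=\begin{bmatrix}0&\phi\\0&0\end{bmatrix},\qquad
C=\begin{bmatrix}4\rho_1^2&0\\0&\rho_2^2\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}-\rho_2^2&0\\q'&-\rho_2^2\end{bmatrix}.
\]

\emph{The kernel.} For any solution $K$, the second row of (\ref{K1})--(\ref{K4}) reads
\begin{align*}
(\partial_x^2-4\partial_\xi^2)K_{21}&=q'(\xi)K_{22},& K_{21}(x,x)&=0,& (\partial_xK_{21})(x,x)&=q'(x)/3,\\
(\partial_x^2-\partial_\xi^2)K_{22}&=-\partial_\xi(\phi(\xi)K_{21}),& \tfrac{d}{dx}K_{22}(x,x)&=0,& K_{22}(x,0)&=0.
\end{align*}
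We apply d'Alembert's formula in three convex subsets of $\mathcal T$.
\begin{enumerate}
\item In $\{2x-\xi<0.8\}$ we have $\xi<0.8$. The source and data of $K_{21}$ vanish, so $K_{21}=0$ there.
\item In $\{x-\xi<0.1\}$, $\phi(\xi)\ne0$ implies $2x-\xi<0.7$. The source of $K_{22}$ vanishes, so $K_{22}=0$ there.
\item In $\{2x-\xi<1\}$, $q'(\xi)\ne0$ implies $x-\xi<0.1$. The source of $K_{21}$ vanishes, so $4K_{21}=q(2x-\xi)-q((2x+\xi)/3)$ there.
\end{enumerate}
Hence the entry $g=G_{21}=-4K_{21}(\cdot,0)$ equals $-q(2x)$ almost everywhere on $(0,\frac12)$, whichever solution $K$ is used.

\emph{The equilibrium.} The equation $B_Gw=0$ is
\[
4(w_1''-\rho_1^2w_1)=-\phi w_2',\qquad w_2''-\rho_2^2w_2=g\,w_1'(0).
\]
It has exactly one solution in $\mathcal D$ for each value of $w'(0)\in\mathbb R^2$. Define
\[
J(y)=\frac14\int_y^1\phi(x)\sinh(\rho_1(1-x))\cosh(\rho_2(x-y))\,dx,
\]
which vanishes for $y\ge\frac12$. Variation of constants gives
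\begin{equation}\label{w1}
\rho_1w_1(1)=\Big(\sinh\rho_1+\int_0^{1/2}J(y)q(2y)\,dy\Big)w_1'(0)-J(0)\,w_2'(0).
\end{equation}
For fixed $\rho_2$ and large $\rho_1$, the left (positive) part of $\phi$ dominates and $J(0)>0$. For fixed $\rho_1$ and large $\rho_2$, the right part dominates and $J(0)<0$. By continuity, $J(0)=0$ for some $\rho_1,\rho_2>\sqrt R$. Since $J<0$ on $(0.45,0.5)$, we can then choose $q$ so that the bracket in (\ref{w1}) also vanishes.

Now $w_1(1)=0$ for every $w'(0)$, and some $w'(0)\ne0$ gives $w_2(1)=0$ as well. By Lemma~\ref{lem-domain}, $u_0=T^{-1}w$ is a nonzero equilibrium of (\ref{plant}), (\ref{control}), with $b=0$.\qed

The step of~\cite{VK} that fails is its estimate (40). There $\int_0^1w^TQ\Phi w_x\,dx$ is bounded by the $Q$-weighted energy, with a constant independent of the diagonal weight $Q$. No such constant exists for non-diagonal $\Phi$, and $Q$ is chosen afterwards in terms of $G$.

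\section{Conclusion}\label{sec-concl}
For coupled parabolic systems with distinct diffusivities and Dirichlet conditions, formula (\ref{formula}) gives a backstepping kernel in terms of waves that are computed separately for the plant and for the target. The triangular form of the trace term is explained by supports: the convolutions $Z_{ij}$ with $i\le j$ lie in $\mathcal T$, and they provide one free function for each condition in (\ref{K4}). When the advection of the target is lower triangular as well, the closed loop is stable in $H^1$ with any prescribed rate.

The condition at $x=0$ played no part in the construction of the waves, so the method may also suit Neumann and Robin conditions. We have not treated these, nor diffusivities that coincide at some points.

\end{document}
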